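# Stochastic Nesterov Acceleration for Arbitrary Convex Functions under Relaxed Affine Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Lin proved that stochastic Nesterov acceleration has the high-probability rate $\tilde{\mathcal O}(1/T^2+\sqrt{(A+B+C)/T})$ on convex $(L_0,L_1,L_2)$-smooth functions, when the noise is sub-Gaussian with variance proxy $A(f-f^*)+B\|\nabla f\|^2+C$. We give a damped variant of the method that needs only finite variance and no smoothness condition. For every differentiable convex $f$, it reaches accuracy $\epsilon$ with $\tilde{\mathcal O}((1+B)\mathcal K+AR^2/\epsilon+CR^2/\epsilon^2)$ stochastic gradients. Here $R$ bounds the initial distance to a minimizer, and $\mathcal K$ is an explicit geometric quantity of $f$ that the method need not know. Under $(L_0,L_1,L_2)$-smoothness with arbitrary exponents, the rate becomes $\tilde{\mathcal O}((1+B)^2/T^2+A/T+\sqrt{C/T})$, after a burn-in that does not depend on the initial function gap. Lower bounds for randomized algorithms show that the resulting complexity on this class, burn-in included, is optimal up to logarithmic factors.

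## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1.1}$$
where $f$ is convex and differentiable and is accessed only through stochastic gradients. We write $\Delta(x)=f(x)-f^*$.

If $\nabla f$ is Lipschitz, Nesterov's accelerated gradient method (NAG) has the optimal rate $\mathcal O(1/T^2)$ [1]. Its stochastic version has the optimal rate $\mathcal O(1/T^2+\sigma/\sqrt T)$ under variance $\sigma^2$ [2]. In many learning problems, however, both curvature and noise grow away from the solution [3, 4]. Yu and Lin [5] introduced the following class to model the curvature.

**Definition 1** ($(L_0,L_1,L_2)$-smoothness [5]). Let $L_0,p,q>0$, $L_1,L_2\ge0$ and $r_0=\min\{1/L_1,1/L_2\}$. The function $f$ is $(L_0,L_1,L_2)$-smooth if, whenever $\|x-x'\|\le r_0$,
$$\|\nabla f(x')-\nabla f(x)\|\le\big(L_0+L_1\|\nabla f(x)\|^p+L_2\Delta(x)^q\big)\|x'-x\|.$$

A term with exponent zero can be merged into $L_0$. The restriction $p<2$ of [5] is not needed here.

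The main theorem of [5] (Theorem 2 there) assumes sub-Gaussian noise with variance proxy $A\Delta+B\|\nabla f\|^2+C$ and gives the rate $\tilde{\mathcal O}(1/T^2+\sqrt{(A+B+C)/T})$. It has three limitations. First, $A$ and $B$ enter at the slow rate $T^{-1/2}$, although the noise they describe vanishes at the solution. Second, as its authors note, the proof does not cover noise with only finite variance. Third, the step sizes and the bound depend on all smoothness parameters and on powers of $\Delta(x_0)$, which can be exponential in the initial distance $R$.

We remove these limitations by modifying the algorithm. Our contributions are the following.

1. We attach a number $\mathcal K$ to every differentiable convex function with a minimizer (Definition 2). A damped version of NAG reaches accuracy $\epsilon$ in $\mathcal O(\mathcal K)$ iterations, without function values or line searches (Theorem 1).
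2. Under finite relaxed affine variance, $\tilde{\mathcal O}((1+B)\mathcal K+AR^2/\epsilon+CR^2/\epsilon^2)$ samples suffice with high probability (Theorem 2). The method certifies its own accuracy, so $\mathcal K$ need not be known (Corollary 1).
3. Under Definition 1, for all $p,q$ and after an explicit burn-in, $T$ samples give with probability $1-\delta$ the error
$$\mathcal O\left(\frac{(1+B)^2L_0R^2\log^2(T/\delta)}{T^2}+\frac{AR^2\log(T/\delta)}{T}+R\sqrt{\frac{C\log(1/\delta)}{T}}\right),\tag{1.2}$$
with an absolute constant (Corollary 2). The rate $T^{-1/2}$ of [5] thus improves to $\tilde{\mathcal O}(T^{-1})$ if $C=0$, and to $\tilde{\mathcal O}(T^{-2})$ if $A=C=0$.
4. For all fixed $L_0,L_1,L_2,p,q>0$, we determine the minimax sample complexity of the class up to logarithmic factors, jointly in $R,\epsilon,A,B,C$ (Theorem 3).

Section 2 reviews related work and Section 3 states the assumptions. Sections 4 and 5 treat the deterministic and stochastic settings. Section 6 proves the lower bounds. The estimates of $\mathcal K$ are proved in Appendix A.

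## 2 Related work

**Acceleration under generalized smoothness.** With exact gradients, accelerated rates under gradient-dependent curvature appear in [6, 7, 8, 9], and under gap-dependent curvature in [10]. Universal methods that use function values adapt to Hölder smoothness [11] and to curvature profiles [12]. The stochastic results [13, 14, 15] concern $L_2=0$, $p=1$ and $A=B=0$. For that case Rudomanov et al. [15] obtain the sharp complexity. We recover their bound, up to one logarithm on the non-statistical terms, without knowing $L_0$ or $L_1$.

**Relaxed affine-variance noise.** The model is due to Khaled and Richtárik [4]. Under Lipschitz smoothness, acceleration with the $B$-term is studied in [16], and with the $A$- and $C$-terms in [17]. The closest result with all three terms is that of Lobanov, Dvinskikh and Gasnikov [18], for $L_1=0$ and $q=1$. Their cost for $B$ is of order $B/\epsilon$, and they leave the optimal dependence open. For finite variance we show that it is $B/\sqrt\epsilon$, up to logarithms. The papers [14, 15, 18] also treat infinite variance, which we do not.

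**Table 1.** Sample complexities, with logarithmic factors and additive constants omitted. Here $\mathcal V=AR^2/\epsilon+CR^2/\epsilon^2$. The logarithmic initial gap $J$ is defined in Proposition 1, and $\omega\in\{1,6/5,2\}$ in (6.1). The first and last rows treat the $L_i$ as constants.

| | Objective | Noise | Samples |
|---|---|---|---|
| [5] | Def. 1, $p<2$ | sub-Gaussian | $\mathrm{poly}(\Delta(x_0),R)\,(\epsilon^{-1/2}+(A+B+C)\epsilon^{-2})$ |
| [15] | $L_2=0$, $p=1$ | $A=B=0$ | $R\sqrt{L_0/\epsilon}+L_1R+\mathcal V$ |
| [18] | $L_1=0$, $q=1$ | finite variance | $R\sqrt{L_0/\epsilon}+R\sqrt{L_2}\,J+BR^2(L_0/\epsilon+L_2J)+\mathcal V$ |
| Thm 2 | $L_1=0$, $q=1$ | finite variance | $(1+B)R\sqrt{L_0/\epsilon+L_2J}+\mathcal V$ |
| Thm 2 | any convex | finite variance | $(1+B)\mathcal K+\mathcal V$ |
| Thms 2, 3 | Def. 1, any $p,q$ | finite variance | $(1+B)(R/\sqrt\epsilon+R^\omega)+\mathcal V$, tight |

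**Techniques.** Our extragradient coupling follows Monteiro and Svaiter [19]. Momentum damping and the doubling and halving of a parameter are due to Carmon et al. [20]. The margin in Definition 2 comes from the analysis of normalized gradient descent [21]. For known $(L_0,L_1)$, the method of [15] already balances normalized steps against accelerated ones and counts large-gradient steps with a potential. Our gradient estimators use median selection [22, 23] and clipping [24].

The lower bound combines smoothed maxima [22, 25], random rotations [26] and oracles that hide information at random [27]. Related hard functions appear in [9, 10]. The one-dimensional argument for the statistical term follows [15].

## 3 Preliminaries

**Assumption 1.** The function $f$ is convex and differentiable, and it has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

**Assumption 2.** Each oracle call at $x$ uses fresh randomness and returns a vector $g$ with $\mathbb Eg=\nabla f(x)$ and
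$$\mathbb E\|g-\nabla f(x)\|^2\le A\Delta(x)+B\|\nabla f(x)\|^2+C.$$

By Jensen's inequality, the sub-Gaussian condition of [5] implies this variance bound.

Fix an accuracy $\epsilon>0$ and a bound $\bar\Delta\ge\max\{\epsilon,\Delta(x_0)\}$. The value $\bar\Delta=\infty$ is allowed and is the default.

**Definition 2.** If $\nabla f(x)\ne0$, let $r(x)\in(0,\infty)$ be the largest $r$ such that
$$\|\nabla f(x')-\nabla f(x)\|\le\tfrac14\|\nabla f(x)\|\quad\text{whenever }\|x'-x\|\le r.$$
For $v,s>0$, with $\sup\emptyset=0$, let
$$\kappa(v,s)=\sup\left\{\frac v{r(x)}:\ \langle\nabla f(x),x-x^*\rangle\le v\|\nabla f(x)\|,\quad v\|\nabla f(x)\|\ge s\right\}.$$
Finally, set
$$\Sigma(v)=\sum_{j\ge0:\ 2^j\epsilon\le\bar\Delta}\kappa(v,2^j\epsilon),\qquad \mathcal K=\inf_{0<v\le R}\left\{\frac{R^2}{v^2}+\Sigma(v)\right\}.$$

The radius $r(x)$ exists because $\nabla f$ is continuous and vanishes at $x^*$. The function $\kappa$ is nondecreasing in $v$ and nonincreasing in $s$, and $\mathcal K\ge1$.

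Call $\langle\nabla f(x),x-x^*\rangle/\|\nabla f(x)\|$ the *margin* of $x$. If it exceeds $v$, a normalized gradient step of length $v$ reduces the squared distance to $x^*$ by at least $v^2$, whatever the curvature. This explains the term $R^2/v^2$. The sum $\Sigma(v)$ charges for curvature only at the remaining points.

To estimate $\mathcal K$, we say that $f$ has *profile* $\ell:[0,\infty)^2\to[0,\infty]$ if $\ell$ is nondecreasing in each variable and
$$\limsup_{x'\to x}\frac{\|\nabla f(x')-\nabla f(x)\|}{\|x'-x\|}\le\ell\big(\|\nabla f(x)\|,\Delta(x)\big)\quad\text{for all }x.$$
Definition 1 implies the profile
$$\ell(G,D)=L_0+L_1G^p+L_2D^q.\tag{3.1}$$

**Proposition 1.** Let Assumption 1 hold and let $f$ have profile $\ell$.

(a) If $\ell(4Lv_0,6Lv_0^2)\le L$ for some $L,v_0>0$, then $\mathcal K\le1+9R\sqrt{L/\epsilon}+R^2/v_0^2$.

(b) Suppose (3.1) holds with $p,q\le1$. Put $\bar L_1=L_1\mathbf 1_{p=1}$ and $\bar L_2=L_2\mathbf 1_{q=1}$. Up to a factor depending only on $p,q$, the number $\mathcal K$ is at most
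$$1+R\sqrt{\frac{L_0+L_2\epsilon^q}{\epsilon}}+\left(\frac{L_1R^{2-p}}{\epsilon^{1-p}}\right)^{\frac2{4-p}}+\bar L_1R+\Big(\bar L_2\big(\bar L_1+\sqrt{\bar L_2}\big)R^3\Big)^{2/5}.$$

(c) Suppose (3.1) holds with $L_1=0<L_2$ and $q=1$. Then $\mathcal K=\mathcal O(1+R\sqrt{L_0/\epsilon+L_2J})$, where $J=1+\log_2^+(\bar\Delta/\max\{\epsilon,L_0/L_2\})$.

Part (a) reaches well beyond Definition 1. For example, if $\nabla f$ is $L$-Lipschitz on $\{\Delta<\tau\}$ and arbitrary elsewhere, then $\mathcal K=\mathcal O(1+R\sqrt{L/\epsilon}+LR^2/\tau)$.

**Notations.** $\mathcal B$ is the closed ball of radius $R$ about $x_0$, and $\Pi$ is the projection onto it. We write $\mathrm{clip}(g,\Lambda)=g\min\{1,\Lambda/\|g\|\}$ and $s_+=\max\{s,0\}$. Unless stated otherwise, $\mathcal O$ hides absolute constants. The numerical constants below are large and have not been optimized.

## 4 Convergence of damped NAG for deterministic optimization

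We state the method with three gradient vectors $\hat g_t,\tilde g_t,g_t$. With an exact oracle, $\hat g_t=\nabla f(x_t)$ and $\tilde g_t=g_t=\nabla f(\tilde x_t)$.

**Algorithm 1** (damped NAG). *Input:* $x_0,R,\epsilon,\bar\Delta$ and a horizon $N$. Set
$$\rho=R/\sqrt N,\quad \bar a=1000\rho^2/\epsilon,\quad y_0=z_0=x_0,\quad W_0=R^2/(4\bar\Delta),\quad j_1=0.$$
For $t=1,\dots,N$:

1. Set $a_t=2^{-j_t}\bar a$ and $x_t=\dfrac{W_{t-1}y_{t-1}+a_tz_{t-1}}{W_{t-1}+a_t}$.
2. Obtain $\hat g_t$ at $x_t$. Set $\nu_t=\hat g_t/\|\hat g_t\|$ (zero if $\hat g_t=0$) and $\tilde x_t=x_t-\dfrac{20\rho a_t}{W_{t-1}+a_t}\nu_t$.
3. Obtain $\tilde g_t$ at $\tilde x_t$. Set $\gamma_t=1/\max\{1,a_t\|\tilde g_t\|/\rho\}$.
4. Obtain $g_t$ at $\tilde x_t$. Set $z_t=\Pi(z_{t-1}-\gamma_ta_tg_t)$.
5. Set $W_t=W_{t-1}+\gamma_ta_t/2$ and $y_t=\big[(1-\gamma_t)W_{t-1}y_{t-1}+\gamma_t(W_{t-1}+a_t/2)\tilde x_t\big]/W_t$.
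6. Set $j_{t+1}=\max\{j_t-1,0\}$ if $\gamma_t=1$, and $j_{t+1}=j_t+1$ otherwise.

*Output:* $y_N$ and $W_N$.

We call $j_t$ the *level* of step $t$. A step is *full* if $\gamma_t=1$ and *damped* otherwise.

### 4.1 Convergence results

Throughout, $c_0=2\cdot10^8$.

**Theorem 1.** Under Assumption 1, Algorithm 1 with exact gradients satisfies $\Delta(y_N)\le25R^2/W_N$. If $N\ge c_0\mathcal K$, then $W_N\ge25R^2/\epsilon$, and hence $\Delta(y_N)\le\epsilon$.

The analysis in [5] keeps every query point in a fixed sublevel set. Ours allows $\tilde x_t$ to have an arbitrarily large gradient, because the damping limits its effect.

### 4.2 Proof of Theorem 1

We prove the result for inexact gradients, so that Section 5 can reuse it. Define the rescaled quantities
$$h_t(x)=\frac{a_t\nabla f(x)}\rho,\qquad u_t(x)=\frac{a_t\Delta(x)}{\rho^2},\qquad h_t=h_t(\tilde x_t),$$
$$s_t=\gamma_t\|h_t\|,\qquad m_t=\frac{\gamma_t\langle h_t,\tilde x_t-x^*\rangle}\rho,\qquad \zeta_t=\gamma_t\Big(\frac{a_tg_t}\rho-h_t\Big).$$
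Convexity gives $m_t\ge\gamma_tu_t(\tilde x_t)\ge\gamma_t^2u_t(\tilde x_t)$. Define also
$$\Phi_t=\frac{W_t\Delta(y_t)+\frac12\|z_t-x^*\|^2}{\rho^2},\qquad \Psi_t(\zeta)=\max_{z\in\mathcal B}\left\{\frac{\langle\zeta,x^*-z\rangle}\rho-\frac{\|z-z_{t-1}\|^2}{4\rho^2}\right\}.$$

Let $\theta=1/2000$. A run is *accurate* if there are numbers $e_t\ge0$ such that
$$\Big\|\frac{a_tg}\rho-h_t(x)\Big\|\le\theta\Big(\|h_t(x)\|+\sqrt{u_t(x)}+e_t\Big)\quad\text{for }(x,g)\in\{(x_t,\hat g_t),(\tilde x_t,\tilde g_t)\},\tag{4.1}$$
$$\sum_{t=1}^Ne_t^2\le\frac N{100},\tag{4.2}$$
$$\sum_{t=1}^N\Psi_t(\zeta_t)\le\frac54N+\sum_{t=1}^N\Big(s_t^2+\frac{m_t}8\Big).\tag{4.3}$$

The first lemma uses only convexity.

**Lemma 4.1.** For arbitrary vectors $\hat g_t,\tilde g_t,g_t$,
$$\Phi_t-\Phi_{t-1}\le-\tfrac12m_t-20\gamma_t\langle h_t,\nu_t\rangle+s_t^2+\Psi_t(\zeta_t).$$

*Proof.* The projection inequality and Young's inequality give
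$$\begin{aligned}\frac{\|z_t-x^*\|^2-\|z_{t-1}-x^*\|^2}{2\rho^2}&\le\frac{\langle\gamma_th_t+\zeta_t,x^*-z_t\rangle}\rho-\frac{\|z_t-z_{t-1}\|^2}{2\rho^2}\\&\le-\frac{\gamma_t\langle h_t,z_{t-1}-x^*\rangle}\rho+s_t^2+\Psi_t(\zeta_t).\end{aligned}$$
Steps 1 and 2 imply
$$a_t(z_{t-1}-x^*)=a_t(\tilde x_t-x^*)+W_{t-1}(\tilde x_t-y_{t-1})+20\rho a_t\nu_t.$$
Take the inner product with $\gamma_t\nabla f(\tilde x_t)/\rho^2$. Apply convexity to the second term and to half of the first. This yields
$$\frac{\gamma_t\langle h_t,z_{t-1}-x^*\rangle}\rho\ge\frac{m_t}2+20\gamma_t\langle h_t,\nu_t\rangle+\frac{\gamma_t}{\rho^2}\Big[\big(W_{t-1}+\tfrac{a_t}2\big)\Delta(\tilde x_t)-W_{t-1}\Delta(y_{t-1})\Big].$$
By Jensen's inequality in step 5, the last term is at least $[W_t\Delta(y_t)-W_{t-1}\Delta(y_{t-1})]/\rho^2$. Combining the estimates proves the lemma. ∎

Put
$$X_t=-\tfrac38m_t-20\gamma_t\langle h_t,\nu_t\rangle+2s_t^2.$$

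**Lemma 4.2.** In an accurate run,
$$0\le\Phi_N\le2N+\sum_{t=1}^NX_t,\qquad X_t\le22.5-\frac{m_t}4+\frac{e_t^2}8.\tag{4.4}$$
In particular, $W_N\Delta(y_N)\le25R^2$.

*Proof.* The first bound follows from Lemma 4.1, (4.3) and $\Phi_0\le3N/4$. Multiplying (4.1) by $\gamma_t$ gives
$$\big|\gamma_ta_t\|\tilde g_t\|/\rho-s_t\big|\le\theta(s_t+\sqrt{m_t}+e_t).\tag{4.5}$$
Here $\gamma_ta_t\|\tilde g_t\|/\rho\le1$, with equality at a damped step. With $w=\sqrt{m_t}+e_t$, we obtain $s_t\le1.001(1+\theta w)$. Hence
$$20s_t+2s_t^2\le22.03+0.013w+10^{-6}w^2\le22.5+\frac{w^2}{16}\le22.5+\frac{m_t+e_t^2}8.$$
This proves the bound on $X_t$. With (4.2) it gives $\Phi_N\le25N$, and $N\rho^2=R^2$. ∎

It remains to show that $W_N$ is large.

**Lemma 4.3.** If step $t$ is the $i$-th step at its level, then $W_{t-1}\ge(i-1)a_t/4$.

*Proof.* Let $t<t'$ be successive steps at level $j$. If step $t$ is full, it increases $W$ by $a_t/2$. If it is damped, then step $t'-1$ is a full step at level $j+1$, which increases $W$ by $a_t/4$. Since $W$ is nondecreasing, $W_{t'-1}\ge W_{t-1}+a_t/4$ in both cases. ∎

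Let $v=10^4\rho$. Call step $t$ *ordinary* if $j_t\ge1$, $e_t\le1$ and
$$W_{t-1}+a_t\ge a_t\,\kappa(v,2^{j_t-1}\epsilon).\tag{4.6}$$

**Lemma 4.4.** In an accurate run, $X_t\le2$ at every ordinary step, and $X_t\le-15$ at every ordinary damped step.

*Proof.* If $m_t\ge160$, then (4.4) gives $X_t\le-15$. So let $m_t<160$. By (4.5), $s_t\le1.01$, and $s_t\ge0.99$ if the step is damped. If $s_t<1/20$, the step is full and $X_t\le20s_t+2s_t^2\le2$.

Now let $s_t\ge1/20$. The margin of $\tilde x_t$ equals $\rho m_t/s_t\le3200\rho\le v$. Moreover,
$$v\|\nabla f(\tilde x_t)\|\ge\frac{v\rho}{20a_t}=2^{j_t-1}\epsilon.$$
Thus $\kappa(v,2^{j_t-1}\epsilon)\ge v/r(\tilde x_t)$, and (4.6) gives $\|x_t-\tilde x_t\|\le r(\tilde x_t)$. Therefore $\|h_t(x_t)-h_t\|\le\|h_t\|/4$.

Since $\|x_t-\tilde x_t\|\le20\rho$, convexity gives
$$u_t(x_t)\le u_t(\tilde x_t)+20\|h_t(x_t)\|\le u_t(\tilde x_t)+25\|h_t\|.$$
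Applying (4.1) at $x_t$,
$$\gamma_t\Big\|\frac{a_t\hat g_t}\rho-h_t\Big\|\le\frac{s_t}4+\theta\Big(\frac54s_t+\sqrt{m_t+25s_t}+1\Big)\le\frac{s_t}4+16\theta\le\frac{s_t}2.$$
So the angle between $\nu_t$ and $h_t$ is at most $\pi/6$. It follows that $X_t\le-10\sqrt3\,s_t+2s_t^2\le-15.3s_t$, which proves both claims. ∎

**Lemma 4.5.** In an accurate run with $N\ge c_0\mathcal K$, we have $W_N\ge25R^2/\epsilon$.

*Proof.* Let $n_{\rm f}$ and $n_{\rm d}$ count the ordinary full and ordinary damped steps, and let $n_{\rm e}$ count all other steps. The level starts at zero and stays nonnegative, and each ordinary full step lowers it. Hence $n_{\rm f}\le n_{\rm d}+n_{\rm e}$, and so $n_{\rm d}\ge N/2-n_{\rm e}$. Lemmas 4.2 and 4.4 give
$$0\le2.01N+2n_{\rm f}-15n_{\rm d}+23n_{\rm e}\le2.01N-13n_{\rm d}+25n_{\rm e}\le-4.49N+38n_{\rm e}.$$
Thus $n_{\rm e}\ge0.118N$. We show that most of these steps have level zero.

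By (4.2), at most $N/100$ steps have $e_t>1$.

Next choose $v'\le R$ with $R^2/v'^2+\Sigma(v')\le2\mathcal K\le10^{-8}N$. Then $v\le v'$, so $\Sigma(v)\le10^{-8}N$. By Lemma 4.3, at most $4\kappa(v,2^{j-1}\epsilon)$ steps at a level $j\ge1$ violate (4.6). If $2^{j-1}\epsilon>\bar\Delta$, none does, because then
$$W_0/a_t\ge N/2000\ge\kappa(v,\epsilon)\ge\kappa(v,2^{j-1}\epsilon).$$
So at most $4\Sigma(v)\le N/1000$ steps at positive levels violate (4.6).

Consequently, at least $0.107N\ge N/10+1$ steps have level zero. Lemma 4.3 gives $W_N\ge N\bar a/40=25R^2/\epsilon$. ∎

*Proof of Theorem 1.* With exact gradients, $\zeta_t=0$ and $\Psi_t(0)=0$, so the run is accurate with $e_t=0$. Apply Lemmas 4.2 and 4.5. ∎

## 5 Convergence of damped NAG for stochastic optimization

Fix $\delta\in(0,1/4]$ and $\eta=10^{-7}$. Set
$$\lambda=\log\frac3\delta,\quad k=\Big\lceil16\log\frac{6N}\delta\Big\rceil,\quad Q=\frac k\lambda,\quad b=1+\Big\lfloor\eta^{-2}\Big(A\bar a+B+\frac{C\bar a^2}{Q\rho^2}\Big)\Big\rfloor.\tag{5.1}$$
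Then $\lambda\ge1$, $Q\ge16$ and $k\le16(N+\lambda)$. A *block* at $x$ is the mean of $b$ fresh oracle calls at $x$.

**Algorithm 2** (stochastic damped NAG). Run Algorithm 1, computing each of the three vectors from its own $k$ fresh blocks $\bar g_1,\dots,\bar g_k$.

1. *For $\hat g_t$ and $\tilde g_t$.* Let $g^{\rm av}$ be the average of the blocks. Let $g^{\rm med}$ be the block that is the centre of the smallest ball containing more than $k/2$ blocks, with ties broken by index. Return $g^{\rm av}$ if $a_t\|g^{\rm av}-g^{\rm med}\|/\rho\le18\eta\sqrt Q$, and return $g^{\rm med}$ otherwise.
2. *For $g_t$.* Return $\frac1k\sum_{i=1}^k\mathrm{clip}\big(\bar g_i,\ QR/(3\gamma_ta_t)\big)$.

### 5.1 Convergence results

**Theorem 2.** Let Assumptions 1 and 2 hold. Algorithm 2 makes
$$\mathcal O\left(\Big((1+B)N+\frac{AR^2}\epsilon\Big)\log\frac N\delta+\frac{CR^2}{\epsilon^2}\log\frac1\delta\right)\tag{5.2}$$
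oracle calls. With probability at least $1-\delta$, both of the following hold:

(i) $\Delta(y_N)\le25R^2/W_N$;

(ii) if $N\ge c_0\mathcal K$, then $W_N\ge25R^2/\epsilon$, and hence $\Delta(y_N)\le\epsilon$.

The geometry of $f$ enters (5.2) polynomially only through the first term. Part (i) is an observable certificate, so the horizon can be found by doubling.

**Corollary 1.** Under Assumptions 1 and 2, there is a method that is given only $x_0,R,A,B,C,\epsilon,\delta$ and has the following guarantee. With probability at least $1-\delta$, it stops at a point $y$ with $\Delta(y)\le\epsilon$ after
$$\mathcal O\left(\Big((1+B)\mathcal K+\frac{AR^2}\epsilon\Big)\log\frac{\mathcal K+\mathcal V}\delta+\frac{CR^2}{\epsilon^2}\log\frac1\delta\right)$$
oracle calls, where $\mathcal V=AR^2/\epsilon+CR^2/\epsilon^2$.

The next statement is the direct counterpart of [5, Theorem 2].

**Corollary 2.** Let Assumptions 1 and 2 hold, and let $f$ be $(L_0,L_1,L_2)$-smooth with any $p,q$. Choose $v_0>0$ with
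$$L_1(12L_0v_0)^p+L_2(18L_0v_0^2)^q\le2L_0.$$
There is an absolute constant $c$ such that, whenever
$$T\ge c(1+B)(1+R^2/v_0^2)\log(T/\delta),$$
Algorithm 2 with suitable $N$ and $\epsilon$ uses at most $T$ oracle calls and has error (1.2) with probability at least $1-\delta$.

Thus $L_1,L_2,p,q$ affect only the burn-in, and $\Delta(x_0)$ does not appear. For $p,q\le1$, Proposition 1(b) improves the dependence on $R$ further.

### 5.2 Proof of Theorem 2

#### 5.2.1 Preliminaries

All expectations below are conditional on the samples drawn earlier. Since $a_t\le\bar a$, the choice of $b$ shows that a block $\bar g$ drawn at $x$ during step $t$ satisfies
$$\mathbb E\Big\|\frac{a_t\bar g}\rho-h_t(x)\Big\|^2\le\frac{Aa_tu_t(x)+B\|h_t(x)\|^2+Ca_t^2/\rho^2}b\le\eta^2\big(u_t(x)+\|h_t(x)\|^2+Q\big).\tag{5.3}$$

We first treat the two vectors that determine the direction and the damping.

**Lemma 5.1.** With probability at least $1-2\delta/3$, there are numbers $e_t$ satisfying (4.1) and (4.2).

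*Proof.* Consider one of the $2N$ estimates, and multiply all vectors by $a_t/\rho$. Write $h=h_t(x)$, $H=u_t(x)+\|h\|^2$ and $\sigma^2=\eta^2(H+Q)$.

Each block is within $2\sigma$ of $h$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the blocks are, except with probability $e^{-k/8}$. In that case the ball defining $g^{\rm med}$ has radius at most $4\sigma$ and contains one of these blocks. So $\|g^{\rm med}-h\|\le6\sigma$. With probability at least $1-\delta/3$, this holds for all $2N$ estimates. On that event there are two cases.

- If $H>Q$, the returned vector has error at most $6\sigma+18\eta\sqrt Q\le27\eta\sqrt H\le\theta\sqrt H$.
- If $H\le Q$, then $6\sigma\le9\eta\sqrt Q$. The error is at most $\min\{\|g^{\rm av}-h\|,27\eta\sqrt Q\}$, because $g^{\rm med}$ is returned only when $\|g^{\rm av}-h\|>9\eta\sqrt Q$.

For each estimate define, on the whole probability space,
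$$Y=\mathbf 1_{H\le Q}\min\Big\{1,\frac{\|g^{\rm av}-h\|^2}{729\eta^2Q}\Big\}.$$
By (5.3), $\mathbb EY\le1/(2k)$. Hence $\mathbb Ee^Y\le1+2\mathbb EY\le e^{1/k}$. By Markov's inequality, $\sum Y\le2N/k+\lambda$ with probability at least $1-\delta/3$. Since also $\sum Y\le2N$,
$$Q\sum Y\le\frac{2N}\lambda+k\min\Big\{1,\frac{2N}\lambda\Big\}\le50N.$$
Let $e_t^2$ be $729(\eta/\theta)^2Q$ times the sum of the two variables $Y$ of step $t$. Then (4.1) holds, and $\sum_te_t^2\le36450(\eta/\theta)^2N\le N/100$. ∎

For the update of $z_t$, it is essential that $\gamma_t$ is fixed before the blocks of $g_t$ are drawn.

**Lemma 5.2.** With probability at least $1-\delta/3$, inequality (4.3) holds.

*Proof.* The function $\Psi_t$ is the conjugate of a $\frac12$-strongly convex function whose domain is $(x^*-\mathcal B)/\rho$. Hence $\nabla\Psi_t$ is $2$-Lipschitz and has norm at most $2\sqrt N$. Also $\Psi_t(0)=0$.

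For the blocks defining $g_t$, let
$$V_{ti}=\gamma_ta_t\bar g_i/\rho,\qquad \Lambda=Q\sqrt N/3,\qquad U_{ti}=\mathrm{clip}(V_{ti},\Lambda).$$
Then $\zeta_t=\sum_i(U_{ti}-\gamma_th_t)/k$ and $\mathbb EV_{ti}=\gamma_th_t$. By (5.3), the second moment $S_t=\mathbb E\|V_{ti}\|^2$ satisfies
$$s_t^2\le S_t\le(1+\eta^2)s_t^2+\eta^2(m_t+Q).\tag{5.4}$$

Let $P_{ti}$ be the gradient of $\Psi_t$ at the sum of the first $i-1$ terms of $\zeta_t$. It is determined before block $i$ is drawn. Adding the terms one at a time and using the Lipschitz bound,
$$\Psi_t(\zeta_t)\le\sum_{i=1}^k\Big(Z_{ti}-\frac{\langle P_{ti},\gamma_th_t\rangle}k+\frac{2S_t}{k^2}\Big),\qquad Z_{ti}=\frac{\langle P_{ti},U_{ti}\rangle}k+\frac{2\|U_{ti}\|^2}{k^2}.$$

We have $|Z_{ti}|\le3\sqrt N\|U_{ti}\|/k\le N/\lambda$, and so $\mathbb EZ_{ti}^2\le9NS_t/k^2$. Since $\|V_{ti}-U_{ti}\|\le\|V_{ti}\|^2/(4\Lambda)$,
$$\mathbb EZ_{ti}-\frac{\langle P_{ti},\gamma_th_t\rangle}k\le\Big(\frac{3\lambda}2+2\Big)\frac{S_t}{k^2}.$$
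Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to $x=\lambda Z_{ti}/N$. Markov's inequality for the resulting exponential supermartingale gives, with probability at least $1-e^{-\lambda}$,
$$\sum_{t,i}Z_{ti}\le N+\sum_{t,i}\Big(\mathbb EZ_{ti}+\frac\lambda N\mathbb EZ_{ti}^2\Big).$$
Combining these bounds with $\lambda\ge1$, we get $\sum_t\Psi_t(\zeta_t)\le N+\sum_t15S_t/Q$. By (5.4) and $Q\ge16$, we have $15S_t/Q\le s_t^2+m_t/8+1/4$. This is (4.3). ∎

#### 5.2.2 Convergence analysis

*Proof of Theorem 2.* By Lemmas 5.1 and 5.2, the run is accurate with probability at least $1-\delta$. Lemmas 4.2 and 4.5 give (i) and (ii). The number of calls is
$$3Nkb\le3Nk+3\eta^{-2}\Big(BNk+\frac{10^3AR^2k}\epsilon+\frac{10^6CR^2\lambda}{\epsilon^2}\Big),$$
which is (5.2). ∎

*Proof of Corollary 1.* Write $\Gamma(N)=\log(N/\delta)$. Let $N_0$ be the least positive integer with
$$(1+B)N_0\ge\frac{AR^2}\epsilon,\qquad(1+B)N_0\Gamma(N_0)\ge\frac{CR^2}{\epsilon^2}\log\frac1\delta.$$
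For $i=0,1,\dots$, run Algorithm 2 from $x_0$ with horizon $N_i=2^iN_0$ and failure probability $2^{-i-1}\delta$. Stop at the first run whose final weight is at least $25R^2/\epsilon$.

With probability at least $1-\delta$, (i) and (ii) hold in every run. The output is then $\epsilon$-optimal, and the last horizon is $\mathcal O(\bar N)$, where $\bar N=\max\{N_0,\mathcal K\}$. By (5.2) and the choice of $N_0$, run $i$ costs $\mathcal O((1+B)N_i\Gamma(N_i))$ calls. The total is therefore $\mathcal O((1+B)\bar N\Gamma(\bar N))$. Finally, minimality gives $N_0\le1+\mathcal V$ and
$$(1+B)N_0\Gamma(N_0)=\mathcal O\Big(\Big(1+B+\frac{AR^2}\epsilon\Big)\Gamma(N_0)+\frac{CR^2}{\epsilon^2}\log\frac1\delta\Big).\qquad∎$$

*Proof of Corollary 2.* Proposition 1(a) applies with $L=3L_0$. Let $c_1\ge1$ be the constant in (5.2). Take
$$N=\Big\lfloor\frac T{3c_1(1+B)\log(T/\delta)}\Big\rfloor,$$
and let $\epsilon$ be $c$ times the sum in (1.2). If $c$ is large enough, each of the three terms in (5.2) contributes at most $T/3$, and
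$$N\ge c_0\big(1+9R\sqrt{3L_0/\epsilon}+R^2/v_0^2\big)\ge c_0\mathcal K.$$
Apply Theorem 2. ∎

## 6 Lower bounds under $(L_0,L_1,L_2)$-smoothness

In this section $L_0,L_1,L_2,p,q>0$ are fixed, and constants may depend on them. No bound on the initial gap is imposed.

### 6.1 Complexity results

Define
$$\omega=\begin{cases}2,&\max\{p,q\}>1,\\6/5,&q=1,\ p\le1,\\1,&q<1,\ p\le1.\end{cases}\tag{6.1}$$
For $R\ge1\ge\epsilon$, Proposition 1 gives $\mathcal K=\mathcal O(R/\sqrt\epsilon+R^\omega)$.

**Theorem 3.** There are $c,R_0>0$ such that the following holds for all $R\ge R_0$, $\epsilon\in(0,1]$, $\delta\in(0,1/4]$ and $A,B,C\ge0$. Suppose a randomized algorithm makes at most $T$ oracle calls. Suppose it returns an $\epsilon$-optimal point with probability at least $1-\delta$, in every dimension, for every $(L_0,L_1,L_2)$-smooth function and oracle satisfying Assumptions 1 and 2. Then
$$T\ge c\left[(1+B)\Big(\frac R{\sqrt\epsilon}+\frac{R^\omega}{\log^2R}\Big)+\Big(\frac{AR^2}\epsilon+\frac{CR^2}{\epsilon^2}\Big)\log\frac1\delta\right].$$
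The factor $\log^2R$ can be dropped if $\omega<2$.

Together with Theorem 2, this shows that the minimax sample complexity is
$$\tilde\Theta\left((1+B)\Big(\frac R{\sqrt\epsilon}+R^\omega\Big)+\frac{AR^2}\epsilon+\frac{CR^2}{\epsilon^2}\right).$$
The $C$-terms of the two theorems agree up to a constant, including their dependence on $\delta$.

### 6.2 Proof of Theorem 3

Let $x_0=0$. Choose an integer $n\ge1$ and numbers $v,\tau_n>0$ and $\beta\in(0,1/4]$ with $3v\sqrt n\le R$. Put $\tau_i=(1-2\beta)^{i-n}\tau_n$, so that $\tau_1\le e^{4\beta n}\tau_n$. Let $\phi(s)$ be either $L_0s_+^2/16$ or $\cosh(\alpha s_+)-1$, with $\alpha>0$.

For orthonormal $w_1,\dots,w_n\in\mathbb R^d$, write $\xi_i=\langle w_i,x\rangle$. Define
$$F(x,t)=t+\phi\Big(\|x\|-2R-\frac{3vt}{\tau_1}\Big)+\sum_{i=1}^n\left[\frac{\tau_i}{2\beta}\Big(1-\frac t{\tau_i}-\frac{\xi_i}v\Big)_+^2+\phi\Big(3v\Big(1-\frac t{\tau_i}\Big)-\xi_i\Big)\right]$$
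and $f(x)=\min_{t\ge0}F(x,t)$. The quadratic terms reveal one direction $w_i$ per query. The $\phi$-terms in the sum force $f$ to be large wherever a steep quadratic term is active.

The function $F$ is jointly convex and continuously differentiable. So $f$ is convex and differentiable, with $\nabla f(x)=\nabla_xF(x,t)$ for any minimizing $t$. For such $t$ we have $f(x)\ge t\ge0$. The point $x^*=3v\sum_iw_i$ has $f(x^*)=0$ and $\|x^*\|\le R$.

For a minimizing $t$, let $b_0$ be the value of $\phi'$ in the radial term, and let $b_i''$ be its value in the $i$-th summand. Put
$$b_i'=\frac{\tau_i}{\beta v}\Big(1-\frac t{\tau_i}-\frac{\xi_i}v\Big)_+,\qquad b_i=b_i'+b_i''.$$
Then $\nabla f(x)=b_0x/\|x\|-\sum_{i\ge1}b_iw_i$. Optimality of $t$ gives
$$\frac{3vb_0}{\tau_1}+\sum_{i=1}^n\frac{v(b_i'+3b_i'')}{\tau_i}\le1,\quad\text{with equality if }t>0.\tag{6.2}$$
If $b_i>0$ with $i\ge1$, then $\xi_i<3v$. If $b_0>0$, then $\|x\|>2R$. Therefore
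$$b_0(\|x\|-R)\le\langle\nabla f(x),x-x^*\rangle\le\|\nabla f(x)\|(\|x\|+R),$$
and so
$$b_0\le3\|\nabla f(x)\|,\qquad\Big(\sum_{i\ge1}b_i^2\Big)^{1/2}\le4\|\nabla f(x)\|.\tag{6.3}$$

**Lemma 6.1.** Let $d$ be large and let the frame $(w_i)$ be uniformly random. Any randomized algorithm that makes at most $n-1$ exact gradient queries returns a point with $f\ge\tau_n/2$ with probability at least $3/4$.

*Proof.* Define $f_i$ like $f$, but with the sum stopped at index $i$. We claim that there is $\chi>0$, independent of $d$ and the frame, such that
$$|\xi_j|\le\chi\|x\|\ \text{ for all }j\ge i\quad\Longrightarrow\quad\nabla f(x)=\nabla f_i(x)\ \text{ and }\ f(x)\ge\tau_i/2.\tag{6.4}$$

Let $t$ be a minimizer in the definition of $f_i(x)$. The analogue of (6.2) for $f_i$ bounds $b_0$. Since $\phi'(s)\to\infty$, this gives $\|x\|\le c'(1+t)$, with $c'$ independent of $x$, $d$ and the frame. It also bounds $b_i'$, which gives
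$$t/\tau_i\ge1-\beta-\xi_i/v\ge1-\beta-\chi c'(1+t)/v.$$
For small $\chi$, it follows that $t\ge(1-3\beta/2)\tau_i\ge\tau_i/2$.

For $j>i$ we then have $t/\tau_j\ge(1-3\beta/2)/(1-2\beta)>1$. So $t/\tau_j-1$ is at least a fixed positive multiple of $1+t$, and it exceeds $|\xi_j|/v$ if $\chi$ is small. All summands with $j>i$ therefore vanish near $(x,t)$. They are nonnegative, so $t$ also minimizes $F(x,\cdot)$. This proves (6.4).

Assume that exactly $n-1$ queries are made, and regard the output as the $n$-th query. Consider the auxiliary run in which query $i$ is answered by $\nabla f_i$. Its $i$-th query $x$ depends only on the random seed and on $w_1,\dots,w_{i-1}$. Conditionally on these, $\mathbb E\xi_j^2\le\|x\|^2/(d-n)$ for every $j\ge i$.

Hence all queries satisfy the hypothesis of (6.4) with probability at least $1-n^2/(\chi^2(d-n))$, which exceeds $3/4$ for large $d$. On this event the true run equals the auxiliary run, by induction. Then (6.4) with $i=n$ proves the lemma. ∎

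We next determine how large $n$ can be within the class.

**Lemma 6.2.** For large $R$, the parameters can be chosen so that $f$ satisfies Definition 1, $\tau_n/2>\epsilon$, and $n$ is at least a constant times

(a) $R/\sqrt\epsilon$, for all $p,q$;

(b) $R^{6/5}$, if $q=1$;

(c) $R^2/\log^2R$, if $\max\{p,q\}>1$.

*Proof.* Fix $x$ and a minimizing $t$, and let $\ell_x=L_0+L_1\|\nabla f(x)\|^p+L_2f(x)^q$. Suppose $\nabla_xF(\cdot,t)$ is $\mathcal L$-Lipschitz on the ball of radius $2r_0$ about $x$. On that ball, the convex function
$$D(x')=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$$
satisfies $0\le D(x')\le\mathcal L\|x'-x\|^2/2$. Let $s=\|x'-x\|\le r_0$, and let $e$ be a unit vector along $\nabla D(x')$. Then $s\|\nabla D(x')\|\le D(x'+se)\le2\mathcal Ls^2$. So Definition 1 holds at $x$ if $\mathcal L\le\ell_x/2$.

It thus suffices that the quadratic terms and the $\phi$-terms each contribute at most $\ell_x/4$ to $\mathcal L$. Call $i$ *active* if $\xi_i<v+2r_0$. By orthogonality, the quadratic terms contribute at most the largest value of $\tau_i/(\beta v^2)$ over active $i$.

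(a) Take $\phi(s)=L_0s_+^2/16$ and
$$n=\big\lfloor R\sqrt{L_0/\epsilon}/40\big\rfloor,\qquad v=\frac R{3\sqrt n},\qquad\beta=\frac1{4n},\qquad\tau_n=4\epsilon.$$
The radial term contributes at most $L_0/8$, and so do the other $\phi$-terms together. The quadratic terms contribute at most $392n^2\epsilon/R^2\le L_0/4$.

For (b) and (c), take $\phi(s)=\cosh(\alpha s_+)-1$, and let $R\ge1/(2\alpha)$. The Hessian of the radial term has eigenvalues $\phi''$ and $\phi'/\|x\|\le\phi'/(2R)$. Hence the $\phi$-terms contribute at most
$$2\alpha^2e^{2\alpha r_0}\max_s\cosh(\alpha s_+),$$
where $s$ ranges over their arguments at $(x,t)$. Now $\cosh(\alpha s_+)=1+\phi(s)\le1+f(x)$. By (6.3), also $\cosh(\alpha s_+)\le1+\phi'(s)/\alpha\le1+4\|\nabla f(x)\|/\alpha$. Since $\max\{p,q\}\ge1$, a small enough constant $\alpha$ makes the contribution at most $\ell_x/4$.

For large $R$, both choices below satisfy $v\ge4r_0$ and $3v\phi'(v)>\tau_1$. Then (6.2) gives $b_i''<\phi'(v)$, that is, $3v(1-t/\tau_i)-\xi_i<v$. Hence
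$$f(x)\ge t>\tau_i/6\quad\text{for every active }i.\tag{6.5}$$

(b) Take
$$v=c'R^{2/5},\qquad\beta=\frac{24}{L_2v^2},\qquad n=\Big\lfloor\frac{\alpha v}{8\beta}\Big\rfloor,\qquad\tau_n=4.$$
Then $n$ is of order $v^3$, and $3v\sqrt n\le R$ if the constant $c'$ is small. For large $R$ we have $\beta\le1/4$ and $\tau_1\le4e^{\alpha v/2}<3v\phi'(v)$. By (6.5), every active $i$ has $\tau_i/(\beta v^2)=L_2\tau_i/24\le L_2f(x)/4$.

(c) Fix $\sigma>1$ with $(\sigma-1)\max\{p,q\}>\sigma+2$. Take
$$v=\frac{(\sigma+1)\log R}\alpha,\qquad n=\Big\lfloor\frac{R^2}{9v^2}\Big\rfloor,\qquad\beta=\frac1{4n},\qquad\tau_n=R^\sigma.$$
For large $R$ we have $\tau_1\le3R^\sigma<3v\phi'(v)$, and the quadratic terms contribute at most $R^{\sigma+2}$. If some index is active, then $t>0$ by (6.5). Equality in (6.2), together with (6.3), gives
$$\tau_n\le3v\sum_{i=0}^nb_i\le21v\sqrt n\,\|\nabla f(x)\|\le7R\|\nabla f(x)\|.$$
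So both $f(x)$ and $\|\nabla f(x)\|$ are at least $R^{\sigma-1}/7$. For large $R$, this gives $\ell_x/4\ge R^{\sigma+2}$. ∎

*Proof of Theorem 3.* For $Z\ge0$, consider the oracle that returns $(1+Z)\nabla f(x)$ with probability $1/(1+Z)$. Otherwise it *erases* the answer and returns $0$. It is unbiased, with variance $Z\|\nabla f(x)\|^2$.

First take $Z=B$ and a family from Lemma 6.2. Suppose $T\le(1+B)n/4$. By Markov's inequality, the probability that $n$ or more calls are not erased is at most $1/4$. Simulate the erasures internally, and stop just before the $n$-th call that is not erased. This gives an algorithm with at most $n-1$ exact queries that succeeds with probability at least $1/2$ for every frame. That contradicts Lemma 6.1. Hence $T>(1+B)n/4$, which gives the terms containing $1+B$.

For the remaining terms, let $d=1$ and $f_\pm(x)=H(x\mp R)$, where
$$H(0)=0,\qquad H'(s)=\frac{4\epsilon}{R^2}\max\{-R,\min\{s,R\}\}.$$
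For large $R$ both functions are $L_0$-smooth. No point is $\epsilon$-optimal for both, since $H(\pm R)=2\epsilon$. Moreover, $(H')^2\le\min\{8\epsilon H/R^2,16\epsilon^2/R^2\}$. So the erasure oracle satisfies Assumption 2 with
$$Z=\frac{AR^2}{8\epsilon}+\frac{CR^2}{16\epsilon^2}.$$
We may assume $Z>0$. All $T$ calls are erased with probability at least $e^{-T/Z}$. On that event the output has the same law for $f_+$ and $f_-$. Hence $2\delta\ge e^{-T/Z}$, and so $T\ge\frac Z2\log\frac1\delta$. Averaging the lower bounds completes the proof. ∎

## 7 Conclusion

A damped Nesterov method has a high-probability guarantee for every differentiable convex objective with a minimizer, under finite relaxed affine variance. On the $(L_0,L_1,L_2)$-smooth class it improves the rate of [5], needs no smoothness constants, and is optimal up to logarithmic factors for every pair of exponents. The method does need $R,A,B,C$, and the guarantees do not concern unmodified stochastic NAG. We leave open whether the factor $\log(N/\delta)$ in (5.2) can be reduced.

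## Appendix A. Proof of Proposition 1

Let $M(r)=\max_{\|x-x^*\|\le r}\Delta(x)$. We use the mean value inequality: if the pointwise Lipschitz constant of $\nabla f$ is at most $L$ along a segment, then $\nabla f$ is $L$-Lipschitz on that segment.

**Lemma A.1.** If $f$ has profile $\ell$, then
$$\kappa(v,s)\le\sup_{s\le t\le M(2v)}\frac{4v^2\,\ell(2t/v,3t)}t.$$
In particular, $\kappa(v,s)=0$ for $s>M(2v)$.

*Proof.* Let $x$ have margin at most $v$, and put $G=\|\nabla f(x)\|>0$ and $t=vG$. Convexity gives $\Delta(x)\le t$ and
$$M(2v)\ge\Delta\big(x^*+2v\nabla f(x)/G\big)\ge\Delta(x)+2vG-vG\ge t.$$
Moving from $x$ a distance $r(x)$ along $-\nabla f(x)$ lowers $f$ by at least $\frac34Gr(x)$. Hence $r(x)\le4v/3$. On the ball of radius $r(x)$ about $x$, we therefore have $\|\nabla f\|\le5G/4$ and $\Delta\le3t$.

By maximality of $r(x)$, some $x'$ in this ball has $\|\nabla f(x')-\nabla f(x)\|=G/4$. Thus $G/4\le\ell(2G,3t)\,r(x)$, which rearranges to the claim. ∎

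*Proof of (a).* Let $v\le v_0$, and follow a ray from $x^*$ up to distance $2v$. As long as $\|\nabla f\|\le4Lv$ and $\Delta\le6Lv^2$, the gradient is $L$-Lipschitz along the ray. This gives the stronger bounds $\|\nabla f\|\le2Lv$ and $\Delta\le2Lv^2$. By continuity they hold on the whole segment, so $M(2v)\le2Lv^2$.

Lemma A.1 now gives $\kappa(v,s)\le4Lv^2/s$, and hence $\Sigma(v)\le8Lv^2/\epsilon$. Take $v^2=\min\{R^2,v_0^2,R\sqrt{\epsilon/L}\}$. ∎

*Proof of (b).* Let $N_*$ be the displayed bound and $v=R/\sqrt{N_*}$. It suffices to show $\Sigma(v)=\mathcal O(N_*)$, with constants depending on $p,q$.

Replace $f$ by $f(v\,\cdot)/\epsilon$, so that $v=\epsilon=1$. The profile becomes $Q_0+Q_1G^p+Q_2D^q$, where in the original units
$$Q_0=L_0v^2/\epsilon,\qquad Q_1=L_1v^{2-p}\epsilon^{p-1},\qquad Q_2=L_2v^2\epsilon^{q-1}.$$
Put $\bar Q_1=Q_1\mathbf 1_{p=1}$, $\bar Q_2=Q_2\mathbf 1_{q=1}$ and $\psi=\bar Q_1+\sqrt{\bar Q_2}$. The definition of $N_*$ gives
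$$Q_0,Q_1,Q_2\le N_*,\qquad\bar Q_1\le N_*^{1/2},\qquad\bar Q_2\psi\le N_*.$$
It follows that $\bar Q_2\le N_*^{2/3}$ and $\bar Q_1\psi\le2N_*$.

If $p<1$, then $Q_1G^p\le G+N_*^{1/(1-p)}$, and similarly for $q<1$. So for some $c=c(p,q)$ the profile is at most
$$3N_*^c+(1+\bar Q_1)G+(1+\bar Q_2)D.$$
Along a unit-speed ray from $x^*$, the function $U=\|\nabla f\|+(1+\sqrt{\bar Q_2})\Delta$ thus has upper Dini derivative at most $3N_*^c+(2+\psi)U$. Grönwall's inequality gives $M(2)\le6N_*^ce^{4+2\psi}$.

By Lemma A.1, only $\mathcal O(1+\log N_*+\psi)$ terms of $\Sigma$ are nonzero, and
$$\kappa(1,s)\le12\big(Q_0s^{-1}+Q_1s^{p-1}+Q_2s^{q-1}\big).$$
The negative powers of $s=2^j$ contribute $\mathcal O(N_*)$ in total. The remaining terms contribute
$$\mathcal O\big((\bar Q_1+\bar Q_2)(1+\log N_*+\psi)\big)=\mathcal O(N_*).\qquad∎$$

*Proof of (c).* Lemma A.1 gives $\kappa(v,s)\le16v^2\max\{L_0/s,L_2\}$. At most $J$ terms of $\Sigma(v)$ have $s>L_0/L_2$. Hence $\Sigma(v)\le32v^2E$, where $E=L_0/\epsilon+L_2J$. Take $v^2=\min\{R^2,R/\sqrt E\}$. ∎
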